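# Sharp optimistic convergence of gradients for nonconvex learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic bounds for the uniform convergence of gradients improve as a model fits the data better. For self-bounding losses, the best available bound loses up to four logarithms of the sample size $n$. Its fast term also contains the complexity of the model's gradients, which grows with the input dimension for ReLU networks. In this paper, we remove both defects under weaker assumptions on the loss. We also prove a lower bound that matches our result up to a universal constant, at every level of fit, for failure probabilities at most $1/n$. The key tool is a localized contraction inequality without logarithmic factors. For shallow neural networks, we obtain width-free bounds whose $1/n$ term is independent of the input dimension, even for the ReLU activation.

## 1 Introduction

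Algorithms for nonconvex learning usually guarantee a small empirical gradient. To conclude that the population gradient is also small, one needs to bound the difference of the two gradients at a data-dependent point. Uniform convergence of gradients provides such a bound for all algorithms at once [7, 14].

Lei [12] recently proved the first bound of this type that is both dimension-free and optimistic. Let $a$ and $b$ be the normalized Rademacher complexities of the model and of its gradients, and let $r$ be the normalized empirical mean of the squared loss derivative. At constant confidence, the main theorem of [12] bounds the deviation of gradients by
$$(a+b)\sqrt r\,\log^2n+(a^2+ab)\log^4n,$$
up to further logarithms of problem parameters. This leaves three questions. Are the logarithms necessary? Must $b$, which can be much larger than $a$, remain in the bound when $r$ is small? What is the best possible rate? We answer these questions as follows.

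- We prove the bound $(a+b)\sqrt r+a^2$, with a universal constant and additive confidence terms. The logarithms and the product $ab$ both disappear. We further replace $a^2$ by a quantity $\Phi(a,r)\le a^2$ that tends to zero with $r$.
- We show that the resulting rate is optimal up to a universal constant, already for the logistic loss.
- We drop the quasi-convexity condition of [12]. This admits nonconvex losses such as the sigmoid loss and the square loss with a logistic link.
- For shallow neural networks (SNNs) with the ReLU activation, we remove the square root of the input dimension from the fast term.

## 2 Related work

### 2.1 Uniform Convergence of Gradients

The work [14] proved a rate of order $\sqrt{d\log n/n}$ for models with $d$ parameters. Localization around a population minimizer was developed in [21, 22], again with a dependency on $d$. The work [7] obtained dimension-free rates of order $1/\sqrt n$ from a chain rule for Rademacher complexity. It also showed that the global rate must depend on the dimension for a single ReLU. The closest work is [12], from which we take the setting and the idea of localizing by the squared loss derivative. Algorithmic stability gives complementary bounds for specific algorithms [6, 16].

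### 2.2 Optimistic Bounds

Optimistic bounds for the values of smooth losses were proved in [19] and extended to multi-output learning in [18]. Like [12], these works use sup-norm covering numbers and an entropy integral, which cost several logarithms. For large-margin halfspaces, the exact rate was found in [8, 10], and a logarithmic factor is necessary there. The recent work [2] gives the optimal non-localized rate for real-valued classes in terms of the fat-shattering dimension.

## 3 Problem Setting

### 3.1 Background

Let $S=(\mathbf z_1,\dots,\mathbf z_n)$, with $\mathbf z_i=(\mathbf x_i,y_i)$, be drawn independently from a distribution $\mathbb P$ on $\mathcal X\times\mathcal Y$. A real-valued model $\Psi(\mathbf w;\mathbf x)$ with $\mathbf w\in\mathcal W\subseteq\mathbb R^d$ incurs the loss $f(\mathbf w;\mathbf z)=\ell(y,\Psi(\mathbf w;\mathbf x))$. Writing $\ell'$ for the derivative in the second argument, we have
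$$\nabla f(\mathbf w;\mathbf z)=\ell'(y,\Psi(\mathbf w;\mathbf x))\nabla\Psi(\mathbf w;\mathbf x).$$
Its empirical and population means are denoted by $\nabla F_S(\mathbf w)$ and $\nabla F(\mathbf w)$. For nonsmooth models, $\nabla\Psi$ can be any fixed choice of generalized gradient. The fit of a model is measured by
$$L_S(\mathbf w)=\frac1n\sum_{i=1}^n|\ell'(y_i,\Psi(\mathbf w;\mathbf x_i))|^2,\qquad L(\mathbf w)=\mathbb E_SL_S(\mathbf w).$$

We assume the usual measurability of suprema, and that $\sup_{\mathbf w}|\Psi(\mathbf w;\mathbf x)|<\infty$ for each $\mathbf x$. The letter $C$ and the symbols $\lesssim,\gtrsim$ refer to universal constants only. The notation $\widetilde O$ also hides logarithms.

### 3.2 Complexity Measures

Throughout, $\sigma=(\sigma_i)$ is a vector of independent uniform signs.

**Definition 1** (Worst-case Rademacher complexity). For a class $\mathcal H$ of real functions on $\mathcal X$, let
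$$\mathfrak R_{S,n}(\mathcal H)=\max_{j_1,\dots,j_n\in[n]}\ \mathbb E_\sigma\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_ih(\mathbf x_{j_i}).$$

As in [12], the maximum involves only observed inputs, and repetitions are allowed. We use the classes
$$\mathcal G=\{\Psi(\mathbf w;\cdot):\mathbf w\in\mathcal W\},\qquad\widetilde{\mathcal G}=\{\langle\nabla\Psi(\mathbf w;\cdot),\mathbf v\rangle:\mathbf w\in\mathcal W,\ \|\mathbf v\|_2\le1\}.$$
In the proofs, a weighted version is more convenient.

**Definition 2** (Weighted complexity). For a nonempty bounded set $H\subseteq\mathbb R^N$, let
$$\Gamma(H)=\sup_{\|c\|_2\le1}\mathbb E_\sigma\sup_{h\in H}\sum_{i=1}^N\sigma_ic_ih_i.$$

## 4 Main Results

**Assumption 1.** Each $\ell'(y,\cdot)$ is locally absolutely continuous, and $|\ell''(y,s)|\le\beta|\ell'(y,s)|$ for almost every $s$.

**Assumption 2.** There are $G_\ell,G_\Psi>0$ with $|\ell'|\le G_\ell$ and $\|\nabla\Psi\|_2\le G_\Psi$ everywhere.

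The work [12] additionally requires $|\ell'(y,\cdot)|$ to be quasi-convex. Appendix A gives standard losses that satisfy our assumptions and violate that requirement. We set
$$a=\beta\,\mathfrak R_{S,n}(\mathcal G),\qquad b=\mathfrak R_{S,n}(\widetilde{\mathcal G})/G_\Psi.\tag{4.1}$$

### 4.1 Optimistic Bounds

Our first result controls the local gradient Rademacher complexity. It removes all logarithms from [12, Theorem 2]. The proof is in Section 7.3.

**Theorem 1** (Gradient Rademacher complexity bounds). *Under Assumptions 1 and 2, for every $S$ and $r\ge0$,*
$$\mathbb E_\sigma\sup_{\mathbf w:L_S(\mathbf w)\le r}\Big\|\frac1n\sum_{i=1}^n\sigma_i\nabla f(\mathbf w;\mathbf z_i)\Big\|_2\lesssim G_\Psi(a+b)\sqrt r.$$

To state the main result, define
$$\Phi(a,r)=\frac{a^2}{\lambda^2}\min\Big\{\lambda,\ \log\Big(e+\frac\lambda a\Big)\Big\},\qquad\text{where }\lambda=\log\Big(e+\frac a{\sqrt r}\Big),\tag{4.2}$$
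with $\Phi=0$ if $ar=0$. For a confidence parameter $\xi\ge1$, define
$$\Delta(a,b,r)=\Big(a+b+\sqrt{\frac\xi n}\Big)\sqrt r+\Phi(a,r)+\frac\xi n.\tag{4.3}$$

**Theorem 2** (Optimistic bounds). *Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$ and $\xi=\log(e/\delta)$. With probability at least $1-\delta$, every $\mathbf w\in\mathcal W$ satisfies*
$$\|\nabla F_S(\mathbf w)-\nabla F(\mathbf w)\|_2\lesssim G_\ell G_\Psi\,\Delta\big(a,b,L_S(\mathbf w)/G_\ell^2\big).$$
*In particular, since $\Phi(a,r)\le a^2$,*
$$\|\nabla F_S(\mathbf w)-\nabla F(\mathbf w)\|_2\lesssim G_\Psi\Big(a+b+\sqrt{\frac\xi n}\Big)L_S^{\frac12}(\mathbf w)+G_\ell G_\Psi\Big(a^2+\frac\xi n\Big).\tag{4.4}$$

The proof is in Section 7.5.

**Remark 1.** With $s=a/\lambda$, we can write $\Phi=\min\{as,\ s^2\log(e+1/s)\}$. Here $s$ is nondecreasing in $a$ and $r$, while $s/a$ is nonincreasing in $a$. Hence $\Phi$ is nondecreasing in both arguments, and $\Phi(ca,r)\le c^2\Phi(a,r)$ for $c\ge1$. The gain of $\Phi$ over $a^2$ matters when $r\ll a^2$. For example, $\Phi(a,a^4)$ is of order $a^2/\log(1/a)$ for small $a$.

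### 4.2 Lower Bounds

The next theorem, proved in Section 7.6, shows that every term in Eq. (4.3) is needed. Here $a$ and $b$ are prescribed numbers.

**Theorem 3** (Lower bounds). *There is a universal $\delta_0>0$ with the following property. Let $\ell$ be the logistic loss, so that $\beta=G_\ell=1$. Let $a,b\in[\sqrt{2/n},1]$, $r\in(0,1]$, $e^{-n}\le\delta\le\delta_0$ and $\xi=\log(e/\delta)$. Assume*
$$\delta\le1/n\qquad\text{or}\qquad6\log(e+a/\sqrt r)\le a\sqrt n.\tag{4.5}$$
*Then there are a distribution and a model with $\|\nabla\Psi\|_2\le1$, $\mathfrak R_{S,n}(\mathcal G)\le a$ and $\mathfrak R_{S,n}(\widetilde{\mathcal G})\le b$ for all $S$, such that with probability at least $\delta$ some $\mathbf w\in\mathcal W$ satisfies*
$$L_S(\mathbf w)\le r\qquad\text{and}\qquad\|\nabla F_S(\mathbf w)-\nabla F(\mathbf w)\|_2\gtrsim\Delta(a,b,r).$$
*If Eq. (4.5) fails, the conclusion holds with $\Phi$ omitted from $\Delta$, and in that case $\Phi(a,r)\lesssim\log(en)/n$.*

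### 4.3 Comparisons on Uniform Convergence of Gradients

Theorem 3 of [12] uses the worst-case complexity, at sample size $2n$, of a class that joins $\widetilde{\mathcal G}$ and $2\beta G_\Psi\mathcal G$ on two copies of the sample. Taking all points from one copy shows that this complexity is $\gtrsim G_\Psi(a+b)$. Lemma 4 of [12] gives the reverse inequality. We can therefore compare the results in common units.

**Table 1.** Bounds divided by $G_\ell G_\Psi$, for constant $\delta$, $a,b\ge n^{-1/2}$ and $r=L_S(\mathbf w)/G_\ell^2$. The logarithms for [12] are read from its proof, with further logarithmic factors omitted.

| Reference | Condition on the bounded derivative $\ell'$ | Bound |
|---|---|---|
| [7] | $\beta G_\ell$-Lipschitz | $a+b$ |
| [12] | self-bounding, quasi-convex magnitude | $(a+b)\sqrt r\log^2n+(a^2+ab)\log^4n$ |
| Ours | self-bounding | $(a+b)\sqrt r+\Phi(a,r)+1/n$ |

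When $b\gg a$ and $r\le a^4/b^2$, we improve on [12] by a factor of at least order $b/a$, which can be polynomial in $n$. When $r$ is of constant order, we recover the rate of [7] without a logarithmic loss. Moreover, the confidence parameter no longer multiplies the complexities, and the range of $\Psi$ does not appear.

## 5 Idea and Novelty of the Proof

Assumption 1 says that $\log|\ell'|$ is Lipschitz. A directional derivative of the loss therefore has the form $e^{h_i}g_i$, where $h$ has the complexity of the model and $g$ is bounded. Our key inequality states that, for $H\subseteq\mathbb R^N$ and $T\subseteq[-1,1]^N$,
$$\mathbb E_\sigma\sup_{h\in H,\,g\in T}\frac{\sum_i\sigma_ie^{h_i}g_i}{(\sum_ie^{2h_i})^{1/2}}\lesssim\Gamma(H)+\Gamma(T).\tag{5.1}$$

Ordinary contraction would prove this if one vector of comparable norm dominated every $e^h$. We construct a random vector that dominates most of any given $e^h$ with probability $\exp(-C\Gamma^2(H))$. The construction repeatedly improves a domination ratio from $e^p$ to $e^{4p/5}$. Such a step only needs to distinguish values of $h$ at a margin of order $p$. Its cost in the exponent is roughly $\Gamma^2(H)/p$, and these costs are summable. The part of $e^h$ left undominated is a smaller instance of the same problem, so no entropy integral is needed.

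To remove $ab$, we truncate the loss derivative at a level depending on $L_S(\mathbf w)$. The lower part is handled by Eq. (5.1). The upper part is bounded in the $\ell_1$-norm, which does not involve $\widetilde{\mathcal G}$.

Several ingredients come from earlier work. We use the one-inclusion predictor [9] for partially defined concepts, as in [1, 3]. The use of a learning rule to build a fractional cover appears in [2]. The work [10] combines a coarse random approximation with contraction on the remainder. The counting step in Lemma 11 is a variant of the $\varepsilon$-net theorem for partial classes [5], proved by an encoding in the spirit of [17]. The last lower-bound construction adapts the coupon-collector argument used for margin bounds [8].

## 6 Applications to Shallow Neural Networks

Consider $\Psi(\mathbf w;\mathbf x)=\sum_{j=1}^m\mu_j\gamma(\mathbf x^\top\mathbf w^{(j)})$ with fixed $\mu_j\in\{\pm1/\sqrt m\}$ and a $G_\gamma$-Lipschitz activation $\gamma$. The inputs lie in $\mathbb R^{\tilde d}$ and have norm at most $R_{\mathbf x}$. Let $\mathcal W=\{\mathbf w:\|\mathbf w-\mathbf w_0\|_F\le R\}$ for a fixed $\mathbf w_0$. We may take $G_\Psi=G_\gamma R_{\mathbf x}$.

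The following lemma, proved in Appendix B, removes the logarithm of the width from the estimate used in [12].

**Lemma 4.** *We have $\mathfrak R_{S,n}(\mathcal G)\lesssim G_\Psi R/\sqrt n$.*

Put $D_\gamma=1+L_\gamma R_{\mathbf x}R/G_\gamma$ if $\gamma'$ is $L_\gamma$-Lipschitz. Put $D_\gamma=\sqrt{\tilde d}$ for the ReLU with $\gamma'(t)=\mathbb I_{[t\ge0]}$. Lemmas 7 and 9 of [12] bound the empirical Rademacher complexity of $\widetilde{\mathcal G}$ on any $n$ inputs by $CG_\Psi D_\gamma/\sqrt n$. Substituting these estimates into Eq. (4.4) gives the following result.

**Theorem 5.** *Let Assumption 1 hold and $|\ell'|\le G_\ell$. For either type of activation, with probability at least $1-\delta$, every $\mathbf w\in\mathcal W$ satisfies*
$$\|\nabla F_S(\mathbf w)-\nabla F(\mathbf w)\|_2\lesssim G_\Psi\big(D_\gamma+\beta G_\Psi R+\sqrt\xi\big)\sqrt{\frac{L_S(\mathbf w)}n}+G_\ell G_\Psi\frac{\beta^2G_\Psi^2R^2+\xi}n,$$
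*where $\xi=\log(e/\delta)$.*

**Remark 2** (Comparison). Take the ReLU activation, the logistic loss, $R_{\mathbf x}=1$ and a polylogarithmic $R$. If all training margins are at least $\frac12\log(n\tilde d)$, then $L_S(\mathbf w)\le1/(n\tilde d)$. Theorem 5 gives $\widetilde O(1/n)$, whereas [12, Theorem 10] gives $\widetilde O(\sqrt{\tilde d}/n)$. For $\tilde d=n$, the latter is only the slow rate.

## 7 Proofs on Optimistic Bounds

Functions, products and inequalities of vectors are understood coordinatewise, and $\wedge$ denotes the minimum. We write $\{h>t\}=\{i:h_i>t_i\}$ and identify nonnegative vectors with measures on $[N]$.

### 7.1 Preliminaries

We use the following classical results.

**(K1) Concentration** [4, Chapters 5 and 6]. If $Z$ is the supremum of $\langle\sigma,f\rangle$ over a subset of the Euclidean unit ball, then $\mathbb Ee^{s(Z-\mathbb EZ)}\le e^{2s^2}$ for $s\ge0$.

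**(K2) One-inclusion graphs** [9]. Let $\mathcal C$ be a family of subsets of a finite set $E$, with VC dimension at most $\kappa$. Join two members if they differ in one point. The edges can be oriented so that all out-degrees are at most $\kappa$. Also, $|\mathcal C|\le\sum_{j\le\kappa}\binom{|E|}j$ by Sauer's lemma.

**(K3) Control by two points** [20, Theorem 3.1.1]. For nonempty $\mathcal A\subseteq\{\pm1\}^n$ and $k\geq0$,
$$\Pr\Big\{\min_{\tau,\tau'\in\mathcal A}\big|\{i:\sigma_i\notin\{\tau_i,\tau_i'\}\}\big|\ge k\Big\}\le2^{-k}\Pr(\mathcal A)^{-2}.$$

**Lemma 6.** *The weighted complexity has the following properties.*

1. *It does not increase on passing to a subset or deleting coordinates. Moreover, $\Gamma(H+H')\le\Gamma(H)+\Gamma(H')$ and $\Gamma(H|_{I\cup J})\le\Gamma(H|_I)+\Gamma(H|_J)$.*
2. *Applying a $K$-Lipschitz function to each coordinate, possibly a different one for each, multiplies $\Gamma$ by at most $K$.*
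3. *For $h,h'\in H$, we have $\|h-h'\|_\infty\le2\Gamma(H)$.*
4. *For $T,T'\subseteq[-1,1]^N$, we have $\Gamma(\{gg':g\in T,g'\in T'\})\le2\Gamma(T)+2\Gamma(T')$.*
5. *For a function class $\mathcal H$, we have $\Gamma(\mathcal H|_S)\le4\sqrt n\,\mathfrak R_{S,n}(\mathcal H)$.*

*Proof.* Part 1 follows from the definition, and Part 2 is the contraction principle [11]. For Part 3, take $c$ to be a basis vector. For Part 4, write $gg'=(g+g')^2/4-(g-g')^2/4$ and note that $s^2/4$ is $1$-Lipschitz on $[-2,2]$.

For Part 5, fix $\|c\|_2\le1$ and let the $\zeta_i$ be independent sums of $k_i=\lceil nc_i^2\rceil$ signs. Then $\sum_ik_i\le2n$ and $\mathbb E|\zeta_i|\ge\sqrt{k_i/3}\ge\sqrt{n/3}\,|c_i|$. Symmetry, Jensen's inequality and contraction give
$$\sqrt{n/3}\ \mathbb E\sup_h\sum_i\sigma_ic_ih(\mathbf x_i)\le\mathbb E\sup_h\sum_i\zeta_ih(\mathbf x_i)\le2n\,\mathfrak R_{S,n}(\mathcal H).$$
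In the last step, we split the signs into two groups and pad each to size $n$. Padding cannot decrease the expected supremum. □

### 7.2 Random Majorants

Let $\Gamma(H)\le A$, $t\in\mathbb R^N$ and $\epsilon>0$. For $E\subseteq[N]$, let $\mathcal C(E)$ consist of the sets $I\subseteq E$ for which some $h\in H$ has $h>t+\epsilon$ on $I$ and $h\le t$ on $E\setminus I$. If $\mathcal C(E)$ shatters a set $E'$, then
$$|E'|\epsilon/2\le\mathbb E\sup_h\sum_{i\in E'}\sigma_i(h_i-t_i-\epsilon/2)\le A\sqrt{|E'|}.$$
Therefore
$$\mathrm{VC}(\mathcal C(E))\le\kappa:=4A^2/\epsilon^2.\tag{7.1}$$

In the next two lemmas, the distribution of the random object does not depend on $h$ or $\pi$.

**Lemma 7.** *In this setting, let $\nu$ be a probability vector, $q>0$, $K\ge1$ and $\eta\in(0,1/2]$. There is a random set $D\subseteq[N]$ with the following property. For every $h\in H$ with $\nu\{h>t\}\le q$ and every subprobability vector $\pi\le K\nu$,*
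$$\Pr\Big\{\nu(D)\le5q,\ \ \pi(\{h>t+\epsilon\}\setminus D)\le\eta\Big\}\ge\exp\Big(-\frac{C\kappa}\eta\log\frac K\eta\Big).$$

*Proof.* If $q\ge1/5$, take $D=[N]$. If $\kappa<1$, take $D=\bigcup_{h\in H}\{h>t+\epsilon\}$, which lies in every $\{h>t\}$ by Lemma 6(3). Assume now that $q<1/5$ and $\kappa\ge1$.

Orient the graph of each $\mathcal C(E)$ as in (K2). Given labeled training points forming a set $E$, we predict the label of $i$ as follows. If $i\in E$, repeat its label. Otherwise, consider the members of $\mathcal C(E\cup\{i\})$ that agree with the labels. If there is one, use it. If there are two, use the head of the edge joining them. If there is none, or if the labels conflict, predict $0$.

Suppose that a sequence is labeled $1$ only at points of $I:=\{h>t+\epsilon\}$ and $0$ only at points of $\{h\le t\}$. The predictor then makes at most $\kappa$ leave-one-out errors on it, since each error corresponds to a distinct edge leaving the true labeling.

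Let $m_1=\lfloor4\kappa/\eta\rfloor$ and $m_0=\lfloor\kappa/q\rfloor$. With probability $1/2$, set $D=\emptyset$. Otherwise, draw $m_1+m_0$ independent points from $\nu$, label the first $m_1$ by $1$ and the others by $0$, and let $D$ be the set of points predicted to be $1$.

If $\pi(I)\le\eta$, the empty set succeeds. Otherwise, let $\nu_1=\pi(\cdot\mid I)$ and $\nu_0=\nu(\cdot\mid h\le t)$. Suppose first that the two groups of points are drawn from $\nu_1$ and $\nu_0$. Adding a test point to either group and using exchangeability within that group gives
$$\mathbb E\nu_1(D^c)\le\frac\kappa{m_1+1}\le\frac\eta4,\qquad\mathbb E\nu_0(D)\le\frac\kappa{m_0+1}\le q.$$
By Markov's inequality, $\nu_1(D^c)\le\eta$ and $\nu_0(D)\le4q$ hold together with probability at least $1/2$. These inequalities imply the required event. The density of $\nu_1^{m_1}\otimes\nu_0^{m_0}$ with respect to $\nu^{m_1+m_0}$ is at most
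$$(K/\eta)^{m_1}(1-q)^{-m_0}\le(K/\eta)^{4\kappa/\eta}e^{2\kappa}.$$
The actual success probability is thus at least $\frac14(K/\eta)^{-4\kappa/\eta}e^{-2\kappa}$. □

**Lemma 8.** *Let $\Gamma(H)\le A$, $p\ge14$, and $\sum_ie^{h_i}\le1$ for all $h\in H$. There is a random probability vector $\omega$, with positive entries and finitely many values, such that for every $h\in H$ and every subprobability vector $\pi\le e^pe^h$,*
$$\Pr\big\{\pi\{e^h>e^p\omega\}\le1/128\big\}\ge\exp(-C_1A^2/p),$$
*where $C_1$ is universal.*

*Proof.* Let $p_j=(5/4)^jp$ and choose $J$ with $p_J\ge2A$. Fix $h^0\in H$ and let $\omega^J=e^{h^0}/\|e^{h^0}\|_1\ge e^{h^0}$. Given $\omega^j$ with $j\ge1$, draw $D$ from Lemma 7 with
$$\nu=\omega^j,\quad t=\log\omega^j+\frac{p_j}2,\quad\epsilon=\frac{p_j}4,\quad q=e^{-p_j/2},\quad K=e^{2p_j},\quad\eta=\frac1{256j^2}.$$
Set $\omega^{j-1}=\frac12\omega^j+\frac12\omega^j(\cdot\mid D)$, or $\omega^{j-1}=\omega^j$ if $D$ is empty. The output is $\omega=\omega^0$.

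Fix $h$ and $\pi$, and let $E_j=\{e^h\le e^{p_j}\omega^j\}$. By Lemma 6(3), $E_J=[N]$. At step $j$, we have $\nu\{h>t\}\le\sum_ie^{h_i-p_j/2}\le q$, and the restriction of $\pi$ to $E_j$ is at most $K\nu$. We apply Lemma 7 to this restriction. Since $\log(K/\eta)\lesssim p_j$, the step succeeds with conditional probability at least $\exp(-CA^2j^2/p_j)$.

Suppose that it succeeds. If $h_i\le t_i+\epsilon$, then $e^{h_i}\le2e^{3p_j/4}\omega_i^{j-1}$. If $i\in E_j\cap D$, then $\omega_i^{j-1}\ge\omega_i^j/(10q)$, so $e^{h_i}\le10e^{p_j/2}\omega_i^{j-1}$. As $p_j\ge14$, both bounds are at most $e^{4p_j/5}\omega_i^{j-1}$. Hence $\pi(E_j\setminus E_{j-1})\le1/(256j^2)$.

If all steps succeed, then $\pi(E_0^c)\le1/128$. The probability bound follows from $\sum_jj^2/p_j\lesssim1/p$. □

### 7.3 Gradient Rademacher Complexity Bounds

**Proposition 9.** *Eq. (5.1) holds. Consequently, for $\xi\ge1$, with probability at least $1-2e^{-\xi}$,*
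$$|\langle\sigma,e^hg\rangle|\lesssim\big(\Gamma(H)+\Gamma(T)+\sqrt\xi\big)\|e^h\|_2\qquad\text{for all }h\in H,\ g\in T.$$

*Proof.* Fix $N$. For $M>0$, let $\Xi(M)$ be the supremum of $\mathbb E\sup_{h,g}\langle\sigma,e^hg\rangle$ over all pairs $(H,T)$ with $T\subseteq[-1,1]^N$, $\Gamma(H)+\Gamma(T)\le M$ and $\|e^h\|_2\le1$ on $H$. Clearly $\Xi(M)\le\sqrt N$.

Take such a pair. Apply Lemma 8 to $2H$ with $p=14$ and $\pi=e^{2h}$. Every $h\in H$ then belongs, with probability at least $e^{-CM^2}$, to
$$H_\omega=\Big\{h\in H:\sum_{i:\,e^{2h_i}>e^{14}\omega_i}e^{2h_i}\le\frac1{128}\Big\}.$$
Fix $\omega$, and let $c=(128e^{14}\omega)^{1/2}$ and $\tilde h=h\wedge(2h-\log c)$. Checking the cases $e^{h_i}\ge c_i$ and $e^{h_i}<c_i$ shows that
$$e^hg=c\cdot\big((e^h/c)\wedge1\big)g+e^{\tilde h}\cdot(1-ce^{-h})_+g.\tag{7.2}$$
The maps $s\mapsto(e^s/c_i)\wedge1$ and $s\mapsto(1-c_ie^{-s})_+$ are $1$-Lipschitz with values in $[0,1]$. By Lemma 6, their products with $g$ form sets of complexity at most $2M$. The vectors $\tilde h$ also form a set of complexity at most $2M$. For $h\in H_\omega$,
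$$\|e^{\tilde h}\|_2^2=\sum_ie^{2h_i}\big(1\wedge(e^{2h_i}/c_i^2)\big)\le\frac1{128}+\frac1{128}=\frac1{64}.$$
Let $Z_\omega=\sup_{h\in H_\omega,g\in T}\langle\sigma,e^hg\rangle$, with $\sup\emptyset=-\infty$. Eq. (7.2) gives
$$\mathbb E_\sigma Z_\omega\le\mu:=2M\|c\|_2+\tfrac18\Xi(4M),$$
where $\|c\|_2$ is a universal constant.

Let $Z$ be the corresponding supremum over all of $H$. For each fixed $\sigma,h,g$, we have $e^{M\langle\sigma,e^hg\rangle}\le e^{CM^2}\mathbb E_\omega e^{MZ_\omega}$. Jensen's inequality and (K1) yield
$$e^{M\mathbb EZ}\le e^{CM^2}\mathbb E_\omega\mathbb E_\sigma e^{MZ_\omega}\le e^{CM^2+M\mu+2M^2}.$$
Thus $\Xi(M)\le CM+\frac18\Xi(4M)$. Iterating $k$ times gives $\Xi(M)\le2CM+8^{-k}\sqrt N$, and so $\Xi(M)\lesssim M$.

For a general $H$, replace $h$ by $h-\log\|e^h\|_2$. By Lemma 6(3), the subtracted constants lie in an interval of length $2\Gamma(H)$. The corresponding constant vectors have complexity at most $\Gamma(H)$, so the normalized set has complexity at most $2\Gamma(H)$. This proves Eq. (5.1). The tail bound follows from (K1), applied to $T$ and to $-T$. □

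*Proof of Theorem 1.* On any interval where $\ell'(y,\cdot)\ne0$, the function $\log|\ell'(y,\cdot)|$ is $\beta$-Lipschitz. Hence $\ell'(y,\cdot)$ either vanishes identically or has a fixed sign $s_y$ on all of $\mathbb R$. Examples of the first kind contribute nothing, and we delete them. For the others, set
$$h_i=\log\frac{|\ell'(y_i,\Psi(\mathbf w;\mathbf x_i))|}{G_\ell},\qquad g_i=\frac{s_{y_i}\langle\nabla\Psi(\mathbf w;\mathbf x_i),\mathbf v\rangle}{G_\Psi}.\tag{7.3}$$
Then $\langle\nabla f(\mathbf w;\mathbf z_i),\mathbf v\rangle=G_\ell G_\Psi e^{h_i}g_i$. By Lemma 6, the sets of these vectors have complexities at most $4\sqrt n\,a$ and $4\sqrt n\,b$. The constraint $L_S(\mathbf w)\le r$ means $\|e^h\|_2\le\sqrt{nr}/G_\ell$, so the result follows from Eq. (5.1). □

### 7.4 Bounds on Truncated Derivatives

In this subsection, $N\le n$, $\xi\ge1$, $A\ge1$, and $H\subseteq(-\infty,0]^N$ satisfies $\Gamma(H)\le A$. The letter $u$ ranges over the vectors $e^h$ with $h\in H$. We write
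$$\Sigma=\{i:\sigma_i=1\},\qquad Q(u)=\sum_{i\in\Sigma}u_i^2,\qquad\phi(\lambda)=\frac{A^2}{\lambda^2}\min\Big\{\lambda,\log\Big(e+\frac{\lambda\sqrt n}A\Big)\Big\}.$$

**Lemma 10.** *For $\tau\in(0,1]$, with probability at least $1-2e^{-\xi}$, every $u$ satisfies*
$$\|u\wedge\tau\|_2^2\lesssim Q(u)+\tau^2(A^2+\xi).$$

*Proof.* Let $f=(u\wedge\tau)^2$. The vectors $\log f$ form a set of complexity at most $2A$. Proposition 9, with $g$ the all-ones vector, gives
$$\|f\|_1=2\sum_{i\in\Sigma}f_i-\langle\sigma,f\rangle\le2Q(u)+C(A+\sqrt\xi)\,\tau\|f\|_1^{1/2}.$$
Solving this quadratic inequality proves the claim. □

**Lemma 11.** *For $\lambda\ge14$, with probability at least $1-4e^{-\xi}$, every $u$ with $Q(u)\le A^2e^{-2\lambda}$ satisfies*
$$|\{u>e^{-\lambda/4}\}|\lesssim\phi(\lambda)+\xi.$$

*Proof.* Call $u$ admissible if $Q(u)\le A^2e^{-2\lambda}$, and write $I=\{u>e^{-\lambda/4}\}$. We use Eq. (7.1) with $t_i=-\lambda/2$ and $\epsilon=\lambda/4$, so that $\kappa=64A^2/\lambda^2$. An admissible $u$ has $|\Sigma\cap\{h>t\}|\le A^2e^{-\lambda}\le\kappa$.

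*Step 1: a fixed set.* Fix $D\subseteq[N]$ and $y>0$. We claim that, with probability at least $1-e^{-y}$, all admissible $u$ satisfy
$$|I\cap D|\lesssim\kappa\log(e+|D|/\kappa)+y.\tag{7.4}$$
Call $\Sigma'\subseteq D$ bad if some $h$ has $|(I\cap D)\setminus\Sigma'|\ge k$ while $J:=\Sigma'\cap\{h>t\}$ has at most $\kappa$ elements. Fix one such $h$ for each bad set. For each $I'\subseteq(I\cap D)\setminus\Sigma'$, form the triple $(E,I',J)$, where $E=(\Sigma'\setminus J)\cup I'$. Then $I'\in\mathcal C(E)$, and the triple determines $\Sigma'=(E\setminus I')\cup J$.

Let $V=\sum_{j\le\kappa}\binom{|D|}j$, so that $\log V\le\kappa\log(1+|D|/\kappa)+\kappa$. By Sauer's lemma, there are at most $2^{|D|}V^2$ triples. Each bad set produces at least $2^k$ of them. Hence $\Sigma\cap D$ is bad with probability at most $V^22^{-k}$. If it is not bad, then $|I\cap D|\le k+\kappa$ for all admissible $u$. Taking $k=2\log_2V+2y$ proves Eq. (7.4).

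The choice $D=[N]$ and $y=\xi$ gives the bound corresponding to the second entry of the minimum in $\phi$.

*Step 2: a random set.* It remains to prove $|I|\lesssim A^2/\lambda+\xi$. Let $f=((e^\lambda u)\wedge1)^2$. By Lemma 10, with probability at least $1-2e^{-\xi}$, all admissible $u$ have $\|f\|_1\le k_0:=C(A^2+\xi)$. If no $u$ satisfies this inequality, there is nothing to prove. Otherwise, apply Lemma 8 with $p=\lambda$ to the deterministic set $\{\log(f/k_0):\|f\|_1\le k_0\}$, whose complexity is at most $2A$. Put
$$D_\omega=\{\omega\ge e^{-\lambda}/k_0\},\qquad y_0=4C_1A^2/\lambda,$$
and note that $|D_\omega|\le k_0e^\lambda$.

If $|I|\le k_0e^{-\lambda}$, we are done. Otherwise, the uniform distribution $\pi$ on $I$ satisfies $\pi\le e^\lambda f/k_0$, because $f=1$ on $I$. Thus $|I\cap D_\omega|\ge|I|/2$ with $\omega$-probability at least $e^{-y_0}$.

Apply Step 1 to each $D_\omega$ with $y=y_0+\xi$. By Fubini's theorem and Markov's inequality, outside a $\sigma$-event of probability $e^{-\xi}$, Eq. (7.4) fails with $\omega$-probability less than $e^{-y_0}$. For each remaining $u$, some $\omega$ therefore has both properties. It follows that
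$$|I|\lesssim\kappa\log(e+k_0e^\lambda/\kappa)+y_0+\xi.$$
Since $k_0/\kappa\lesssim\lambda^2+\xi/\kappa$, the logarithm is $\lesssim\lambda+\xi/\kappa$. This gives $|I|\lesssim A^2/\lambda+\xi$. □

### 7.5 Proof of Theorem 2

We first prove the theorem for a random half of a fixed set of points.

**Lemma 12.** *In the setting of Section 7.4, let $T\subseteq[-1,1]^N$ satisfy $\Gamma(T)\le B$. With probability at least $1-Ce^{-\xi}$, all $u$ and all $g\in T$ satisfy*
$$|\langle\sigma,ug\rangle|+\|u\|_2\lesssim n\,\Delta\big(A/\sqrt n,\ B/\sqrt n,\ Q(u)/n\big).$$

*Proof.* For each $j\ge0$, apply Proposition 9 to the vectors $u\wedge2^{-j}$ and Lemma 10 with $\tau=2^{-j}$, both with confidence parameter $\xi+j$. Apply Lemma 11 with confidence parameter $\xi+\phi(\lambda)$ for $\lambda=16,32,\dots$, up to and including the first value with $\phi(\lambda)\le1$. Since $\phi(2\lambda)\le\phi(\lambda)/2$, the failure probabilities sum to at most $Ce^{-\xi}$. Assume that all these events hold.

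Fix $u$, and write $Q=Q(u)$, $M=A+B+\sqrt\xi$ and $\lambda^*=\log(e+A/\sqrt Q)$. With $\phi(\infty)=0$, the desired bound is $M\sqrt Q+\phi(\lambda^*)+\xi$.

We claim that some $\theta\in(0,1]$ satisfies
$$\theta A^2+|\{u>\theta\}|\lesssim\phi(\lambda^*)+\xi.\tag{7.5}$$
If $\lambda^*\le17$, take $\theta=1$. Otherwise, take the largest grid value $\lambda\le\lambda^*-1$ and put $\theta=e^{-\lambda/4}$. Then $Q\le A^2e^{-2\lambda}$ and $\theta A^2\lesssim\phi(\lambda)$. Either $\lambda$ is the last grid value and $\phi(\lambda)\le1$, or $\lambda\ge\lambda^*/3$ and $\phi(\lambda)\le9\phi(\lambda^*)$. In both cases, Lemma 11 gives Eq. (7.5).

Let $\rho=\sqrt Q+1/M$, and let $j\ge0$ be the least integer with $\tau:=2^{-j}\le\rho/M$. We have $\tau M\le\rho$ and $\tau j\le1$. If $j\ge1$, we also have $\rho\le2\tau M$. Therefore
$$|\langle\sigma,(u\wedge\tau)g\rangle|+\|u\wedge\tau\|_2\lesssim(M+\sqrt j)(\rho+\tau M+\tau\sqrt j)\lesssim M\rho+1.$$

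The remainder $(u-\tau)_+$ contributes at most twice its $\ell_1$-norm, and it vanishes if $j=0$. Suppose $j\ge1$. For $s\in(0,1]$, Lemma 10 at the dyadic level in $(s/2,s]$ gives
$$|\{u>s\}|\lesssim Q/s^2+A^2+\xi+\log(2/s).$$
Consequently,
$$\|(u-\tau)_+\|_1\le|\{u>\theta\}|+\int_\tau^{\max\{\tau,\theta\}}|\{u>s\}|\,ds\lesssim|\{u>\theta\}|+\frac Q\tau+\theta A^2+\xi.$$
We conclude by Eq. (7.5), together with $Q/\tau\le2M\rho$ and $M\rho=M\sqrt Q+1$. □

*Proof of Theorem 2.* The argument uses no relation between $\Psi$ and $\nabla\Psi$. We may therefore divide $\ell'$ by $G_\ell$ and $\nabla\Psi$ by $G_\Psi$, and assume $G_\ell=G_\Psi=1$. Write $\Delta_S(\mathbf w)=\Delta(a,b,L_S(\mathbf w))$.

*Step 1: symmetrization.* Let $S'$ be an independent copy of $S$, and fix $\mathbf w$. We have $\mathbb E\|\nabla F_{S'}-\nabla F\|_2^2\le L/n$ and $\mathrm{Var}(L_{S'})\le L/n$. By Chebyshev's inequality, each of the events
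$$\|\nabla F_{S'}-\nabla F\|_2\le2\sqrt{L/n},\qquad L\le2L_{S'}+16/n$$
has probability at least $3/4$. Thus, with probability at least $1/2$,
$$\|\nabla F_{S'}-\nabla F\|_2\le3\sqrt{L_{S'}/n}+8/n.$$
Apply this, conditionally on $S$, to a parameter violating the theorem. At the cost of a factor $2$ in the failure probability, it suffices to show that with probability at least $1-Ce^{-\xi}$,
$$\|\nabla F_S(\mathbf w)-\nabla F_{S'}(\mathbf w)\|_2+\sqrt{L_{S'}(\mathbf w)/n}\lesssim\Delta_S(\mathbf w)\quad\text{for all }\mathbf w.\tag{7.6}$$
To generate the samples, draw independent points $\mathbf z_i^+,\mathbf z_i^-$ from $\mathbb P$, and set $S=S^\sigma=(\mathbf z_i^{\sigma_i})_i$ and $S'=S^{-\sigma}$. We condition on these $2n$ points.

*Step 2: the data-dependent complexities.* Let $\alpha(\sigma)=\Gamma(\beta\mathcal G|_{S^\sigma})$. Let $\alpha_0$ be the least value for which $\mathcal A=\{\alpha\le\alpha_0\}$ has probability at least $e^{-\xi}$. Since $2^{-5\xi}e^{2\xi}<1/2$, (K3) gives a sign vector $\sigma^0$ such that the minimum in (K3) is below $5\xi$ for both $\sigma^0$ and $-\sigma^0$.

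Hence, after deleting at most $10\xi$ indices, every remaining $\mathbf z_i^+$ and $\mathbf z_i^-$ occurs at position $i$ in one of four fixed samples indexed by $\mathcal A$. By Lemma 6(1), $\beta\mathcal G$ has complexity at most $4\alpha_0$ on the remaining plus points, and likewise on the remaining minus points.

Repeat this for $\widetilde{\mathcal G}$, with the corresponding value $\tilde\alpha_0$. At most $20\xi$ indices are deleted in total. Set $A=\max\{4\alpha_0,1\}$ and $B=4\tilde\alpha_0$. These numbers and the deleted indices do not depend on $\sigma$. By the minimality of $\alpha_0,\tilde\alpha_0$ and Lemma 6(5), with probability at least $1-2e^{-\xi}$,
$$A\le\max\{16\sqrt n\,a,\ 1\},\qquad B\le16\sqrt n\,b.\tag{7.7}$$

*Step 3: conclusion.* We have
$$n(\nabla F_S-\nabla F_{S'})=\sum_i\sigma_i\nabla f(\mathbf w;\mathbf z_i^+)+\sum_i(-\sigma_i)\nabla f(\mathbf w;\mathbf z_i^-).$$
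Using the representation (7.3), apply Lemma 12 to the remaining plus points with signs $\sigma$, and to the remaining minus points with signs $-\sigma$. In both applications, $Q(u)\le nL_S(\mathbf w)$. The two norms $\|u\|_2$ bound the contribution of these points to $\sqrt{nL_{S'}(\mathbf w)}$. The deleted indices add at most $C\xi/n$ to the left side of Eq. (7.6).

That side is therefore $\lesssim\Delta(A/\sqrt n,B/\sqrt n,L_S(\mathbf w))$. By Eq. (7.7), Remark 1 and $\Phi(n^{-1/2},r)\le1/n$, this is $\lesssim\Delta_S(\mathbf w)$. Finally, adding a universal constant to $\xi$ reduces the failure probability to $\delta$ and changes $\Delta$ by a universal factor. □

### 7.6 Proof of Theorem 3

The quantity $\Delta$ is a sum of five terms. It suffices to construct an instance for each term and choose the one for the largest. All labels are $-1$, so $\ell'(y,s)=\varphi(s):=1/(1+e^{-s})$. We take $\mathcal X=[N]$, $\mathbf w=(w_0,\dots,w_N)$ and $A=a\sqrt n$.

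Suppose that the inputs are uniform and $2\le N\le n$. Let $n_j$ count the occurrences of $j$, and let $Y_N=\sum_j|n_j/n-1/N|$. The variable $n_j-n/N$ has variance $v\ge n/(2N)\ge1/2$ and fourth moment at most $v+3v^2\le5v^2$. By Hölder's inequality, its first absolute moment is at least $\sqrt{v/5}$. Thus $\mathbb EY_N\ge\sqrt{N/(10n)}$, while $\mathbb EY_N^2\le N/n$. The Paley–Zygmund inequality gives
$$\Pr\big\{Y_N\ge\sqrt{N/(40n)}\big\}\ge1/40.\tag{7.8}$$

**The terms $b\sqrt r$ and $\sqrt{r\xi/n}$.** Take uniform inputs, $\Psi(\mathbf w;j)=s+w_0w_j$ with $\varphi(s)=\sqrt r/2$, and $\mathcal W=\{0\}\times[-1,1]^N$. Then $\mathfrak R_{S,n}(\mathcal G)=0$, $\mathfrak R_{S,n}(\widetilde{\mathcal G})\le\sqrt{N/n}$ and $L_S=r/4$. The largest deviation of gradients is $\sqrt r\,Y_N/2$.

The choice $N=\lfloor b^2n\rfloor$ and Eq. (7.8) give the first term. For the second, take $N=2$, so that $nY_2$ is distributed as $|\sum_i\sigma_i|$. We then use the standard estimate $\Pr\{|\sum_i\sigma_i|\ge c\sqrt{n\log(1/\delta)}\}\ge\delta$, valid for $e^{-n}\le\delta\le\delta_0$ and a universal $c>0$ [15].

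For the other terms, we use the affine model
$$\Psi(\mathbf w;j)=s_j+(w_0+w_j)/2,\qquad\|\mathbf w\|_2\le A.$$
It has $\mathfrak R_{S,n}(\mathcal G)\le a$ and $\mathfrak R_{S,n}(\widetilde{\mathcal G})\le n^{-1/2}\le b$. Let $Pu$ and $P_nu$ be the population and empirical means of $u=\varphi(\Psi(\mathbf w;\cdot))$. The coordinate $w_0$ shows that the deviation of gradients is at least $|Pu-P_nu|/2$.

**The term $a\sqrt r$.** Take uniform inputs, $N=\lfloor A^2\rfloor$, and $s_j=s$ with $\varphi(s+1/2)=\sqrt r/2$. Set $w_0=0$ and $w_j=\mathbb I_{[n_j<n/N]}$. Then $L_S(\mathbf w)\le r$ and
$$Pu-P_nu=\big(\varphi(s+1/2)-\varphi(s)\big)Y_N/2\gtrsim\sqrt r\,Y_N,$$
because $(\log\varphi)'\ge1/2$ on $(-\infty,0]$. Now apply Eq. (7.8).

**The term $\xi/n$.** Take $N=2$, $\mathbf w=0$, $s_1=0$ and $\varphi(s_2)=\sqrt r/4$. Give the point $1$ mass $p=\log(1/\delta)/(2n)\le1/2$. It is unobserved with probability $(1-p)^n\ge\delta$. In that event, $L_S(\mathbf w)\le r$ and $Pu-P_nu\ge p/4$.

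**The term $\Phi$.** Let $\lambda$ be as in Eq. (4.2). If $\lambda<10$, then $\Phi\le a^2\lesssim a\sqrt r$. If $A<6\lambda$, Remark 1 gives $\Phi\lesssim\log(en)/n$, which is $\lesssim\xi/n$ when $\delta\le1/n$. We may therefore assume $\lambda\ge10$ and $A\ge6\lambda$. Set
$$k=\Big\lfloor\frac{A^2}{36\lambda^2}\Big\rfloor,\qquad\Lambda=\min\Big\{\lambda,\log\frac{6\lambda}a\Big\},\qquad N'=\lfloor ke^\Lambda\rfloor,\qquad p=\frac\Lambda{4n}.$$
Then $\Lambda\ge4$, $ke^{2\Lambda}\le n$, $N'p\le1/4$ and $kp\gtrsim\Phi$. Take $N'$ rare points, each with mass $p$ and $s_j=-3\lambda$. Put the remaining mass on one further point, where $\varphi(s_j)=\varepsilon$ is sufficiently small.

The number of unobserved rare points has mean at least $N'e^{-\Lambda/2}\ge3k$. Its variance is at most its mean, by negative correlation. It is therefore at least $k$ with probability at least $1/4$. By Markov's inequality, the fraction of rare observations is at most $8N'p$ with probability at least $7/8$. Both events hold with probability at least $1/8$.

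In that case, set $w_j=6\lambda$ at $k$ unobserved rare points, and set all other coordinates to zero. Then $\|\mathbf w\|_2\le A$, and since $a^2e^{-2\lambda}\le r$,
$$L_S(\mathbf w)\le8N'pe^{-6\lambda}+\varepsilon^2\le\tfrac12a^2e^{-4\lambda}+\varepsilon^2\le r.$$
Finally, $Pu\ge kp/2$, while $P_nu\le8kpe^{-2\lambda}+\varepsilon\le kp/4$. The deviation is at least $kp/8\gtrsim\Phi$. □

## 8 Conclusions

We have determined the worst-case optimistic rate for the uniform convergence of gradients with self-bounding losses. The upper and lower bounds agree up to a universal constant under Eq. (4.5), and up to an additional $O(\log n/n)$ term otherwise. No logarithm of the sample size multiplies the leading terms, and the complexity of the model's gradients enters only through its product with $L_S^{1/2}(\mathbf w)$. For shallow ReLU networks, this gives a fast term that is independent of both the width and the input dimension.

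## Appendix

## A Examples of Loss Functions

Let $y\in\{\pm1\}$ and $\varphi(s)=1/(1+e^{-s})$. The logistic loss has $|\ell'|=\varphi(-ys)$ and $|\ell''|=|\ell'|(1-|\ell'|)$, so we may take $\beta=G_\ell=1$.

Now let $\ell(y,s)=q^k$, where $q=\varphi(-ys)$ and $k\in\{1,2\}$. This is the sigmoid loss for $k=1$. For $k=2$, it is the square loss with a logistic link studied in [7, 14]. We have
$$|\ell'|=kq^k(1-q)\le1,\qquad|\ell''|/|\ell'|=|k-(k+1)q|\le k.$$
Our assumptions on the loss thus hold with $\beta=k$ and $G_\ell=1$. However, $|\ell'|$ is positive and tends to zero in both directions, so it is not quasi-convex.

## B Proofs on Shallow Neural Networks

*Proof of Lemma 4.* As in [13], we peel according to each neuron's distance from initialization. Fix any $n$ inputs. For $\rho\geq0$, define
$$Z_j(\rho)=\sup_{\|\mathbf v\|_2\le\rho}\frac{\mathrm{sign}(\mu_j)}{G_\Psi\sqrt n}\sum_i\sigma_i\Big(\gamma\big(\mathbf x_i^\top(\mathbf w_0^{(j)}+\mathbf v)\big)-\gamma\big(\mathbf x_i^\top\mathbf w_0^{(j)}\big)\Big)\ge0.$$
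Contraction gives $\mathbb EZ_j(\rho)\le\rho$, and (K1) gives $\Pr\{Z_j(\rho)>\rho(1+t)\}\le e^{-t^2/8}$. Let $\rho_0=R/\sqrt m$ and
$$U_j=Z_j(\rho_0)+\sum_{k\ge1}\big(Z_j(2^k\rho_0)-4^{k-1}\rho_0\big)_+.$$
The tail bound implies $\mathbb EU_j\lesssim\rho_0$. Considering the dyadic interval containing $\rho$ shows that $Z_j(\rho)\le\rho^2/\rho_0+U_j$ for all $\rho$.

Subtracting $\Psi(\mathbf w_0;\cdot)$ does not change the Rademacher complexity. Since the squared distances of the neurons from initialization sum to at most $R^2$, we obtain
$$\mathbb E\sup_{\mathbf w\in\mathcal W}\frac1n\sum_i\sigma_i\Psi(\mathbf w;\mathbf x_i)\le\frac{G_\Psi}{\sqrt{nm}}\Big(\frac{R^2}{\rho_0}+\sum_{j=1}^m\mathbb EU_j\Big)\lesssim\frac{G_\Psi R}{\sqrt n}.\qquad\square$$
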